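# Optimal Learning Guarantees for Pairwise SGD with Heavy-Tailed Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of pairwise stochastic gradient descent (SGD) allow sub-Weibull gradient noise but keep one smoothness constant for all pairs. In standard models with unbounded features, the smoothness constant is itself sub-Weibull. We determine what its tail parameter $\theta>1$ costs in expectation. First, we give criteria on an arbitrary step size schedule, sharp up to constants, for $\ell_1$ on-average model stability and for control of the expected risk. With steps proportional to $1/t$, sample size $n$ and batch size $b$, these can become exponentially large after order $n^{1/(\theta-1)}$ and $(nb)^{1/(2\theta-2)}$ iterations, respectively. Second, under gradient dominance and for $b\le\sqrt n$, the best worst-case expected excess risk over all schedules is of exact order

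$$\frac1n+\frac1b\,(nb)^{-\frac1{2\theta-2}}.$$

The upper bound is dimension-free and allows non-convex losses. The polynomial rate therefore changes at $\theta=3/2$, although all moments are finite. For least-squares metric learning with Gaussian features, single-pair SGD cannot beat $n^{-1/2}$, and a batch size of order $n^{1/3}$ is necessary and sufficient for the rate $1/n$.

## 1 Introduction

Metric learning, ranking and AUC maximization use losses that depend on two examples. Their empirical risks have $n(n-1)$ terms, so they are commonly minimized by SGD on randomly drawn pairs.

The paper *Learning Guarantees for Non-convex Pairwise SGD with Heavy Tails*, cited below as [LG], studies this algorithm under sub-Weibull gradient noise. Its bounds in expectation depend on the tail parameter $\theta$ only through constant factors. They assume that every pair has the same smoothness constant $\beta$, although its Appendix C.7.1 remarks that $\beta$ may itself depend on $\theta$.

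In basic models, unbounded features make the noise and the curvature unbounded together. The metric learning loss $\frac12(\langle w,(x-x')(x-x')^\top\rangle-r)^2$ has smoothness constant $\|x-x'\|^4$. For Gaussian features this is sub-Weibull with $\theta=2$. We therefore ask:

> What are the learning guarantees of pairwise SGD when the smoothness constant also has a sub-Weibull tail?

One might expect to lose only logarithms. The largest curvature in a typical sample is $\mathcal O(\log^\theta n)$, and SGD on fresh data needs only a few moments. This expectation is wrong. A point can be used $k$ times, so the expected risk involves the $2k$-th moment of the curvature, which grows like $k^{2\theta k}$. Our contributions are as follows.

- *Sharp step size criteria for non-convex pairwise SGD.* One number $\Lambda$ attached to the schedule decides the outcome. The threshold is $\Lambda\asymp n$ for $\ell_1$ on-average model stability and $\Lambda\asymp\sqrt{nb}$ for the risk. Below the thresholds, moments of the curvature replace its supremum. Above them, a fixed one-dimensional least-squares problem diverges exponentially.
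- *The optimal excess risk under gradient dominance.* We prove matching bounds with no logarithmic gap. The lower bound covers every deterministic schedule and iteration count. For $\theta>3/2$, the rate $1/n$ requires $b\gtrsim n^{(2\theta-3)/(2\theta-1)}$.
- *The role of the pairwise structure.* Divergence persists when no pair is used twice. Two pairwise models with the same $\theta$ can also have different optimal rates.

These results concern the expectation of the last iterate of unprojected SGD, as in the main text of [LG]. The divergence is carried by rare events and does not describe a typical run.

## 2 Related Work

**Stability and learning rates of pairwise SGD.** Hardt et al. (2016) developed the stability analysis of non-convex SGD. Kuzborskij and Lampert (2018) brought data-dependent curvature into the exponent, while still assuming uniform smoothness. On-average model stability is due to Lei and Ying (2020). Lei et al. (2021) and [LG] treat non-convex pairwise SGD. Li and Liu (2023) obtain high-probability rates of order $1/n$ under gradient dominance when $n$ exceeds the dimension. Their uniform convergence theorem allows sub-exponential gradient increments, but their gradient methods use uniform smoothness. For pointwise, uniformly smooth losses, Lei et al. (2023) prove a linear minibatch speedup up to $b$ of order $\sqrt n$.

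**Heavy tails and multiplicative noise.** Chen et al. (2026) and Tong et al. (2026) give recent generalization bounds under heavy-tailed gradient noise. With an unbiased oracle and independent draws, low moments suffice for convergence (Bach and Moulines, 2013; Khaled and Richtárik, 2023). Random curvature produces power-law stationary distributions at constant step size (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021), and approximately so on a finite sample (Pavasovic et al., 2023).

The closest precedents for our divergence mechanism lie outside generalization theory. Hutzenthaler et al. (2011) show that rare events make the moments of Euler's scheme diverge. Durmus et al. (2021) study moment stability, and its failure, for products of unbounded matrices driven by a Markov chain. To our knowledge, neither the thresholds nor the optimal rate below has appeared before, even for pointwise losses.

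## 3 Preliminaries

### 3.1 Notations

The sample $S=\{z_1,\dots,z_n\}$ is drawn independently from $\rho$. For $w\in\mathbb R^d$, let

$$F(w)=\mathbb E f(w;z,z'),\qquad F_S(w)=\frac1{n(n-1)}\sum_{i\ne j}f(w;z_i,z_j),\qquad F^*=\inf F .$$

For a function $Y(z,z')$, write $Y_{ij}=Y(z_i,z_j)$. Its average over all ordered pairs of $S$ is $\overline Y$, and its average over the $t$-th minibatch is $\widehat Y_t$. The $L^r$ norm of a random variable is $\|\cdot\|_r$. Positive constants $c,C$ depend only on the parameters fixed in the statement concerned, never on $n,b,T$ or $d$.

### 3.2 Definitions

**Definition 3.1 (Pairwise minibatch SGD).** Starting from $w_1=0$, set

$$w_{t+1}=w_t-\frac{\eta_t}b\sum_{m=1}^b\nabla f(w_t;z_{i_{t,m}},z_{j_{t,m}}),\qquad t=1,\dots,T.$$

The pairs are independent and uniform on $\{(i,j):i\ne j\}$. The steps $\eta_t\ge0$ are deterministic and may depend on $n$, $b$ and $\rho$. The output is $w_{T+1}$. We write $\tau=\sum_t\eta_t$ and $W=\max_{t\le T+1}\|w_t\|$.

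**Definition 3.2 ($\ell_1$ on-average model stability, [LG]).** Let $S_{i,j}$ be $S$ with $z_i,z_j$ replaced by independent copies. With the same indices used in both runs, put

$$\epsilon_{\rm stab}=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\|w_{T+1}(S)-w_{T+1}(S_{i,j})\| .$$

**Definition 3.3 (Sub-Weibull variable).** We write $X\sim\mathrm{subW}(\theta,K)$ if $\mathbb E\exp((|X|/K)^{1/\theta})\le2$.

**Definition 3.4 (Load of a schedule).** Sort the steps as $\eta_{(1)}\ge\dots\ge\eta_{(T)}$. The load is

$$\Lambda=\max_{k\le T}\,k^\theta\min\{\eta_{(k)},1\}.$$

Let $k_*$ attain the maximum, and put $\kappa=\min\{\eta_{(k_*)},1\}$. Then $k_*\ge\Lambda^{1/\theta}$, and

$$\eta_{(l)}\ge\kappa\quad(l\le k_*),\qquad\eta_{(l)}\le\kappa\,(k_*/l)^\theta\quad(l>k_*).\tag{1}$$

If $\theta>1$ and all $\eta_t\le1$, it follows that $\tau\le\theta k_*/(\theta-1)$.

### 3.3 Assumptions

**Assumption 3.5 (Sub-Weibull curvature).** The variable $f(0;z,z')$ is integrable, and

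$$\|\nabla f(w;z,z')-\nabla f(w';z,z')\|\le\beta(z,z')\|w-w'\|\quad\text{for all }w,w'.$$

Both $\beta(z,z')$ and $G(z,z')=\|\nabla f(0;z,z')\|$ are $\mathrm{subW}(\theta,K)$, with $\theta>1$.

No bound is assumed on the gradient or its noise along the trajectory. Put $L=2+2\Gamma(2\theta+1)K^2$. Integrating the tails shows that $\mathbb E\beta$, $\mathbb E\beta^2$ and $\mathbb EG^2$ are at most $L-1$. In particular, $\nabla F=\mathbb E\nabla f$ is $L$-Lipschitz.

**Assumption 3.6 (Polyak–Łojasiewicz condition).** For some $\mu>0$ and all $w$, we have $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$.

This is the PL, or gradient dominance, condition. [LG] imposes it on every $F_S$. We impose it on $F$, because with Gaussian features no single $\mu$ works for all samples.

All our lower bounds use the following problem.

**Example 3.7.** Let $z=(x,y)$, with $x\sim N(0,1)$ and an independent uniform sign $y$. Put $u=|x-x'|^\theta$, $\nu=(y+y')/2$ and

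$$f(w;z,z')=\tfrac12\big(wu-(u+\nu)\big)^2,\qquad w\in\mathbb R .$$

The curvature is $a=u^2$, and $a^{1/\theta}=(x-x')^2$. Also $G\le2a+1$, so Assumption 3.5 holds with some $K=K_\theta$. With $\alpha=\mathbb Ea\ge2$, we have $F(w)-F^*=\frac\alpha2(w-1)^2$, so Assumption 3.6 holds with $\mu=2$.

For $\theta=2$ this is one-dimensional metric learning: the squared distance $w(x-x')^2$ is fitted to a noisy dissimilarity.

## 4 Main Results

Section 4.1 gives the two step size criteria. Section 4.2 determines the optimal excess risk, and Section 4.3 examines the pairwise structure. Proofs are in the appendices.

### 4.1 General Non-convex Pairwise SGD

**Theorem 4.1 (Stability).** *Let $\eta_t\le1$ for all $t$.*

*(a) Under Assumption 3.5, fix $\beta_0>\mathbb E\beta$. If $\Lambda\le cn$, then for every $b$,*

$$\epsilon_{\rm stab}\le C\,\tau e^{\beta_0\tau}/n .$$

*(b) For every $M\ge1$ there are $A,c>0$ such that, in Example 3.7, $b\le cn$ and $\Lambda\ge An$ imply $\epsilon_{\rm stab}\ge e^{Mk_*}$.*

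**Theorem 4.2 (Second moment and risk).**

*(a) Under Assumption 3.5, fix $\beta_0>\mathbb E\beta$. If $b\le n$, all $\eta_t\le1$ and $\Lambda\le c\sqrt{nb}$, then*

$$\mathbb EW^2\le\big\|\mathbb E[W^2\mid S]\big\|_2\le C\tau^2\exp\Big(2\beta_0\tau+\frac Lb\sum_t\eta_t^2\Big).$$

*(b) For every $M\ge1$ there are $A,c>0$ such that, in Example 3.7, $b\le cn$ and $\Lambda\ge A\sqrt{nb}$ imply $\mathbb EF(w_{T+1})-F^*\ge e^{Mk_*}$. The steps may be arbitrarily large.*

Theorem 4.2(a) controls the risk because $F(w)\le F(0)+C(1+\|w\|^2)$. For steps at most one we have $k_*\ge(1-1/\theta)\tau$, and $M$ is arbitrary. Thus each part (b) is a converse to the corresponding part (a), schedule by schedule.

For the schedule $\eta_t=\eta_1/t$ used in [LG], with $\eta_1\le1$, the load is $\eta_1T^{\theta-1}$ and $k_*=T$. This gives the following corollary.

**Corollary 4.3.** *Fix $\eta_1\in(0,1]$ and $\beta_0>\mathbb E\beta$. Let $\eta_t=\eta_1/t$, $b\le\sqrt n$ and $n\ge C$, and put*

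$$T_1=n^{\frac1{\theta-1}},\qquad T_2=(nb)^{\frac1{2\theta-2}} .$$

*(a) Under Assumption 3.5, $\epsilon_{\rm stab}=\mathcal O(n^{-1}T^{\beta_0\eta_1}\log(eT))$ for $T\le cT_1$, and $\mathbb EW^2=\mathcal O(T^{2\beta_0\eta_1}\log^2(eT))$ for $T\le cT_2$.*

*(b) In Example 3.7, $\epsilon_{\rm stab}\ge e^T$ for $T\ge CT_1$, and $\mathbb EF(w_{T+1})-F^*\ge e^T$ for $T\ge CT_2$.*

When $\eta_1\le1/(2\beta_0)$, part (a) gives the order $n^{-1}T^{1/2}\log T$ of [LG, Theorem 4.2] without Lipschitz continuity or uniform smoothness. Part (b) identifies when that bound stops being true.

The two horizons differ. In Gaussian metric learning with $b=1$ and such an $\eta_1$, take $C\sqrt n\le T\le cn$. Then $\epsilon_{\rm stab}=\mathcal O(n^{-1/2}\log n)$, while the expected risk exceeds $e^T$.

Since $\sum_kk^{-\theta}<\infty$, a schedule of bounded load is summable. Hence in Example 3.7, for fixed $n$ and $b\le cn$, every infinite schedule with $\sum_t\eta_t=\infty$ sends the expected risk to infinity.

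### 4.2 Non-convex Pairwise Minibatch SGD with PL Condition

**Theorem 4.4 (Upper bound).** *Under Assumptions 3.5 and 3.6, there are $t_0,c,C$ depending only on $(\theta,K,\mu)$ with the following property. Let $\eta_t=\frac{2\theta+3}{\mu(t+t_0)}$, $n\ge C$ and $b\le\sqrt n$. If $1\le T\le c\min\{n/b,T_2\}$, then*

$$\mathbb EF(w_{T+1})-F^*\le C\Big(\frac1{bT}+\frac1{T^{2\theta+2}}\Big).\tag{2}$$

One could try to run past $T_2$ with smaller steps, restarts or occasional long steps. None of these improves the rate.

**Theorem 4.5 (Lower bound).** *In Example 3.7, for $n\ge C$ and all $b\ge1$, $T\ge1$ and $\eta_1,\dots,\eta_T\ge0$,*

$$\mathbb EF(w_{T+1})-F^*\ge c\Big(\frac1n+\frac1b(nb)^{-\frac1{2\theta-2}}\Big).$$

At the largest $T$ allowed in Theorem 4.4, we have $T\gtrsim n^{\min\{1/2,\,1/(2\theta-2)\}}$. The second term of (2) is then $\mathcal O(1/n)$, so the two theorems match.

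**Corollary 4.6 (Optimal rate).** *Fix $\theta>1$, $K\ge K_\theta$ and $0<\mu\le2$. For $n\ge C$ and $b\le\sqrt n$,*

$$\inf_{T,\,(\eta_t)}\ \sup_{d,f,\rho}\ \big(\mathbb EF(w_{T+1})-F^*\big)\ \asymp\ \frac1n+\frac1b(nb)^{-\frac1{2\theta-2}},$$

*where the supremum is over problems satisfying Assumptions 3.5 and 3.6. The same order is optimal for Example 3.7 alone.*

For $b=1$, the rate is $1/n$ when $\theta\le3/2$ and $n^{-1/(2\theta-2)}$ when $\theta>3/2$. In the second case, the rate $1/n$ requires

$$b\gtrsim n^{\frac{2\theta-3}{2\theta-1}} .$$

This batch size is also sufficient when $\theta\le5/2$. For larger $\theta$ it exceeds $\sqrt n$, and we prove only necessity.

[LG] interprets its uniformly smooth bounds as showing that minibatches weaken the guarantee. With heavy-tailed curvature, they improve the optimal guarantee by a polynomial factor.

Table 1: Excess risk of pairwise SGD under PL-type conditions. The other assumptions differ between rows.

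| Reference | Curvature | Type of bound | Excess risk |
|---|---|---|---|
| Lei et al. (2021) | bounded | expectation | $\mathcal O(n^{-1}T^{\beta/(\beta+\mu)}+T^{-1})$ |
| [LG], Theorem 4.8, as stated | bounded | expectation | $\tilde{\mathcal O}(n^{-1}T^{1/4}+T^{-1})$ |
| Li and Liu (2023) | bounded | high probability, $n\gtrsim d$ | $\tilde{\mathcal O}(n^{-1})$ |
| Corollary 4.6 | sub-Weibull | expectation, any $d$ | $\Theta(n^{-1}+b^{-1}(nb)^{-1/(2\theta-2)})$ |

### 4.3 The Role of the Pairwise Structure

In pointwise learning, one pass without replacement supplies fresh data at every step. In pairwise learning, distinct pairs can still share a point.

**Proposition 4.7.**

*(a) In Example 3.7, fix $\eta_1\in(0,1]$ and let $\eta_t=\eta_1/t$ and $b=1$. Draw unordered pairs uniformly without replacement. If $Cn^{1/(2\theta-2)}\le T\le(n-1)/4$, then $\mathbb EF(w_{T+1})-F^*\ge e^T$.*

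*(b) Under Assumptions 3.5 and 3.6, use the steps of Theorem 4.4 on mutually disjoint pairs chosen independently of the data. Then (2) holds for all $T\le n/(2b)$.*

*(c) In Theorem 4.4, suppose also that $\beta(z,z')^2\le Y(z)Y(z')$ for some nonnegative $Y\sim\mathrm{subW}(\theta,K)$. Then (2) holds for $T\le c\min\{n/b,T_1\}$.*

The range in (a) is nonempty for $\theta>3/2$ and large $n$. Part (b) is the familiar fresh-sample guarantee. It shows that the loss in Theorem 4.5 comes from the sampling rule rather than the statistical problem.

For (c), replace $u$ in Example 3.7 by $xx'$. This is bilinear similarity learning. Its curvature $x^2x'^2$ has $\theta=2$, and (c) applies with $Y=x^4$. Single-pair SGD therefore attains $1/n$ there, while its optimal rate for metric learning, with the same features and the same $\theta$, is $n^{-1/2}$.

## 5 Conclusions

A sub-Weibull tail in the curvature limits how long pairwise SGD can run in expectation. We located this limit for stability and for risk, and derived the optimal excess risk for $b\le\sqrt n$. Matching upper bounds for larger batches remain open, as does the optimal rate of averaged iterates. Projection, clipping and data-dependent steps change the algorithm and are not covered by our lower bounds.

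## A Preliminaries of Sub-Weibull Pair Averages

Part (a) below combines classical truncation (see Nagaev, 1979) with Hoeffding's (1963) representation of a U-statistic. Part (b) is where the load enters.

**Lemma A.1.** *Let $Y(z,z')\ge0$ be $\mathrm{subW}(\vartheta,K')$ with $\vartheta>1$. Let $\delta>0$, $y_0\ge\mathbb EY+\delta$ and $r\ge1$. With constants depending only on $(\vartheta,K',\delta,r)$:*

*(a) $\mathbb P(\overline Y>y_0+v/n)\le C\exp(-c(n+v)^{1/\vartheta})$ for all $v\ge0$.*

*(b) If weights $\lambda_t\ge0$, sorted decreasingly, satisfy $\lambda_{(k)}\le c'nk^{-\vartheta}$ for all $k$, then*

$$\Big\|\prod_t\big(1+\lambda_t\max\{\overline Y,y_0\}\big)\Big\|_r\le C\exp\Big(y_0\sum_t\lambda_t\Big).$$

**Proof.** (a) Put $N=n+v$, $Z=Y\mathbf 1\{Y\le N\}$ and $\lambda=c_1N^{1/\vartheta-1}$. Then $\lambda Z\le c_1Y^{1/\vartheta}$. Using $e^s\le1+se^s$ and taking $c_1$ small,

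$$\mathbb Ee^{\lambda Z}\le1+\lambda\,\mathbb E\big[Ye^{c_1Y^{1/\vartheta}}\big]\le e^{\lambda(y_0-\delta/2)} .$$

The variable $\overline Z$ is the average, over permutations of $S$, of means of $m=\lfloor n/2\rfloor$ independent copies of $Z$. Jensen's inequality gives $\mathbb Ee^{\lambda m\overline Z}\le(\mathbb Ee^{\lambda Z})^m$. Hence

$$\mathbb P(\overline Z>y_0+v/n)\le e^{-\lambda m(\delta/2+v/n)}\le e^{-cN^{1/\vartheta}} .$$

Finally, $\mathbb P(\overline Z\ne\overline Y)\le2n^2e^{-(N/K')^{1/\vartheta}}$, and $n\le N$.

(b) Put $V=n(\overline Y-y_0)_+$. The product is at most $e^{y_0\sum_t\lambda_t}\prod_t(1+\lambda_tV/n)$, and

$$\sum_t\log(1+\lambda_tV/n)\le\int_0^\infty\log(1+c'Vs^{-\vartheta})\,ds=I\,(c'V)^{1/\vartheta}.$$

Here $I=\int_0^\infty\log(1+s^{-\vartheta})\,ds$ is finite because $\vartheta>1$. By (a), $\mathbb E\exp(rI(c'V)^{1/\vartheta})\le C$ when $c'$ is small. $\square$

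## B Proofs of Main Results

### B.1 Lemmas

In Example 3.7, the update reads

$$w_{t+1}-1=(1-\eta_t\widehat a_t)(w_t-1)+\eta_t\widehat{(u\nu)}_t .$$

Put $Q=\prod_t(1-\eta_t\widehat a_t)$. The signs $y_i$ are centered and independent of everything else, so

$$\mathbb E[w_{T+1}\mid\text{features, indices}]=1-Q,\qquad\mathbb EF(w_{T+1})-F^*\ge\mathbb E(w_{T+1}-1)^2\ge\mathbb EQ^2.\tag{3}$$

Split $a_{ij}=a^\star_{ij}+a^\circ_{ij}$, where $a^\star_{ij}=a_{ij}\mathbf 1\{1\in\{i,j\}\}$. Put $m_\theta=2\mathbb E|x|^{2\theta}$ and $C_0=36^\theta(m_\theta+2)$.

**Lemma B.1.** *For $X\ge2m_\theta$, put $s=X^{1/(2\theta)}$ and*

$$O_X=\Big\{2s\le x_1\le3s,\quad\frac1{n-1}\sum_{j\ge2}|x_j|^{2\theta}\le m_\theta\Big\}.$$

*Then $\mathbb P(O_X)\ge\exp(-7X^{1/\theta})$. On $O_X$, at least $(n-1)/2$ indices $j$ have $a_{1j}\ge X$, and*

$$\overline{a^\circ}\le C_0,\qquad X/n\le\overline{a^\star}\le C_0X/n,\qquad\overline{a^2}\ge X^2/n .$$

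**Proof.** Since $s\ge1$, independence and Markov's inequality give

$$\mathbb P(O_X)\ge\tfrac12s(2\pi)^{-1/2}e^{-9s^2/2}\ge e^{-7s^2}.$$

On $O_X$, at least half of the indices $j\ge2$ have $|x_j|^{2\theta}\le2m_\theta\le X$. For these, $|x_1-x_j|\ge s$. They account for a fraction at least $1/n$ of the ordered pairs, which gives the lower bounds. The upper bounds follow from $a_{ij}\le4^\theta(|x_i|^{2\theta}+|x_j|^{2\theta})/2$. $\square$

### B.2 Proof of Theorem 4.1

By symmetry it suffices to compare $S$ with $S'=S_{1,2}$. Primes denote quantities computed on $S'$.

**(a)** Condition on both samples. Let $d_t$ and $r_t$ be the conditional means of $\|w_t-w_t'\|$ and $\|w_t\|$. Put $\beta_+=\max\{\overline\beta,\overline{\beta'},\beta_0\}$.

Since $\|\nabla f(w;z,z')\|\le G+\beta\|w\|$, we have $r_{t+1}\le(1+\eta_t\beta_+)r_t+\eta_t\overline G$. Therefore

$$1+r_t\le(1+\overline G/\beta_0)\prod_{s<t}(1+\eta_s\beta_+).$$

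Let $J$ be the average of $G+G'+\beta+\beta'$ over the $4n-6$ ordered pairs meeting $\{1,2\}$. These form a fraction at most $4/n$ of all pairs, and the two losses agree on the others. Thus

$$d_{t+1}\le(1+\eta_t\beta_+)d_t+\frac{4\eta_t}nJ(1+r_t).$$

Iterating gives

$$d_{T+1}\le\frac{4\tau}nJ\,(1+\overline G/\beta_0)\prod_t(1+\eta_t\beta_+).$$

The variables $J$ and $\overline G$ have bounded $L^4$ norms. Lemma A.1(b), applied to each sample, bounds the $L^2$ norm of the product by $Ce^{\beta_0\tau}$. Hölder's inequality completes the proof.

**(b)** Write $k=k_*$, take $A\ge2C_0$, and put $X=An/\kappa$. Since $\Lambda=k^\theta\kappa\ge An$, we have $X\le k^\theta$. Hence $\mathbb P(O_X)\ge e^{-7k}$.

Given the features, the minibatches are independent. The conditional mean of $|Q|$ is therefore $\prod_tg(\eta_t)$, where $g(\eta)$ is the conditional mean of $|1-\eta\widehat a|$.

A minibatch meets index 1 with probability at most $q=2b/n$. Write $\eta=\kappa\omega$, and use $|1-v|=1+v-2\min\{v,1\}$ for $v\ge0$. On $O_X$, with expectation over the minibatch only,

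$$g(\eta)\ge\mathbb E|1-\eta\widehat{a^\star}|-\eta\overline{a^\circ}\ge1+(A-C_0)\omega-2\min\{q,C_0A\omega\}.$$

Suppose $q\le1/4$. Then $g\ge A/2$ when $\omega\ge1$, and $g\ge\exp(-4\min\{q,C_0A\omega\})$ for all $\omega\ge0$. By (1),

$$\prod_tg(\eta_t)\ge(A/2)^k\exp\Big(-4k\int_1^\infty\min\{q,C_0As^{-\theta}\}\,ds\Big).$$

For fixed $A$, the integral tends to zero as $q\to0$. The product is thus at least $(A/(2e))^k$ when $b\le cn$, with $c$ depending on $A$.

Intersect $O_X$ with the independent event $\{|x_1'|,|x_2'|\le1\}$, whose probability exceeds $1/3$. There $\overline{a'}\le C_0$, so the conditional mean of $|Q'|$ is at most $e^{C_0\tau}\le e^{C_0\theta k/(\theta-1)}$. By (3) and Jensen's inequality,

$$\epsilon_{\rm stab}\ge\mathbb E|Q-Q'|\ge\tfrac13e^{-7k}\Big[\big(A/(2e)\big)^k-e^{C_0\theta k/(\theta-1)}\Big].$$

This is at least $e^{Mk}$ when $A$ is large in terms of $\theta$ and $M$. $\square$

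### B.3 Proof of Theorem 4.2

**(a)** Pathwise, $W\le\sum_s\eta_s\widehat G_s\prod_{t>s}(1+\eta_t\widehat\beta_t)$. Given $S$, the minibatches are independent, and

$$\mathbb E[(1+\eta\widehat\beta)^2\mid S]\le(1+\eta\overline\beta)^2+\eta^2\overline{\beta^2}/b .$$

Minkowski's inequality gives

$$\mathbb E[W^2\mid S]\le\tau^2\,\overline{G^2}\,\prod_t(1+\eta_t\overline\beta)^2\prod_t\Big(1+\frac{\eta_t^2}b\overline{\beta^2}\Big).\tag{4}$$

Lemma A.1(b) applies to the first product because $\Lambda\le c\sqrt{nb}\le cn$. For the second, use $Y=\beta^2\sim\mathrm{subW}(2\theta,K^2)$, $y_0=L$ and $\lambda_t=\eta_t^2/b$. Its hypothesis holds because $k^{2\theta}\lambda_{(k)}\le\Lambda^2/b\le c^2n$. Hölder's inequality, with the three random factors in $L^6$, gives the claim.

**(b)** Write $k=k_*$, take $A\ge8C_0$ and $b\le n/A^2$, and put $X=A\sqrt{nb}/\kappa$. Again $X\le k^\theta$, so $\mathbb P(O_X)\ge e^{-7k}$.

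Given the features, the mean of $Q^2$ is $\prod_th(\eta_t)$, where $h(\eta)$ is the conditional mean of $(1-\eta\widehat a)^2$. On $O_X$,

$$\kappa\overline a\le C_0\big(\kappa+A\sqrt{b/n}\big)\le2C_0 .$$

Since $a\ge0$, the conditional mean of $\widehat a^{\,2}$ is at least $\overline{a^2}/b\ge A^2/\kappa^2$. With $\eta=\kappa\omega$, this gives

$$h(\eta)\ge1-4C_0\omega+A^2\omega^2\ge\tfrac34(1+A^2\omega^2).$$

Thus $h\ge A^2/2$ when $\omega\ge1$. For all $\omega\ge0$, we also have $h\ge\max\{3/4,1-4C_0\omega\}\ge e^{-8C_0\omega}$. By (1) and $\sum_{l>k}(k/l)^\theta\le k/(\theta-1)$,

$$\mathbb EQ^2\ge e^{-7k}(A^2/2)^ke^{-8C_0k/(\theta-1)} .$$

Choose $A$ large and apply (3). $\square$

### B.4 Proof of Theorem 4.4

Put $p=2\theta+2$ and $\eta_0=(p+1)/\mu$, so that $\eta_t=\eta_0/(t+t_0)$. Take an integer $t_0\ge\max\{p+1,L\eta_0\}$, to be enlarged below. Then $\eta_t\le1/L$ and $\mu\eta_t\le1$. We may assume $bT\le n$, so $\tau\le\eta_0\log(n+1)$.

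**Step 1: removing atypical samples.** Let $\mathcal E$ be the event

$$\overline\beta,\ \overline{\beta^2},\ \overline{G^2}\le L,\qquad\max_{i\ne j}\max\{\beta_{ij},G_{ij}\}\le n^{1/5}.$$

It depends only on $S$. Lemma A.1(a) and a union bound give $\mathbb P(\mathcal E^c)\le C\exp(-cn^{1/(5\theta)})$.

Since $\Lambda\le\eta_0T^{\theta-1}$, the condition $T\le cT_2$ allows us to apply Theorem 4.2(a). It bounds $\|\mathbb E[W^2\mid S]\|_2$ by a fixed power of $n$. By Cauchy–Schwarz, for large $n$,

$$\mathbb E\big[(1+W^2)\mathbf 1_{\mathcal E^c}\big]\le1/n.\tag{5}$$

This is the only use of $T\le cT_2$.

**Step 2: basic inequalities.** Write $|X|_{\mathcal E}=(\mathbb E[\|X\|^2\mathbf 1_{\mathcal E}])^{1/2}$. Decompose the update as

$$w_{t+1}=w_t-\eta_t\big(\nabla F(w_t)+B_t+\zeta_t\big),\qquad B_t=\nabla F_S(w_t)-\nabla F(w_t).$$

Given $S$, the $\zeta_t$ are martingale differences. Define

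$$e_t^2=\mathbb E[(F(w_t)-F^*)\mathbf 1_{\mathcal E}],\qquad D_{s,t}=\max_{s\le r\le t}\|w_t-w_r\|,\qquad R_t=1+|D_{1,t}|_{\mathcal E}.$$

Since $\|w_t\|\le D_{1,t}$, the minibatch variance satisfies

$$|\zeta_t|_{\mathcal E}^2\le2LR_t^2/b.\tag{6}$$

Smoothness gives $\|\nabla F\|^2\le2L(F-F^*)$. Together with Doob's maximal inequality, this yields

$$|D_{s,t}|_{\mathcal E}\le\sum_{r=s}^{t-1}\eta_r\big(\sqrt{2L}\,e_r+|B_r|_{\mathcal E}\big)+4\Big(\sum_{r=s}^{t-1}\eta_r^2|\zeta_r|_{\mathcal E}^2\Big)^{1/2}.\tag{7}$$

Next use the descent inequality with $L\eta_t\le1$, the identity $-2\langle g,g+B\rangle+\|g+B\|^2=\|B\|^2-\|g\|^2$, and the PL condition. They give

$$e_{t+1}^2\le(1-\mu\eta_t)e_t^2+\frac{\eta_t}2|B_t|_{\mathcal E}^2+\frac{L\eta_t^2}2|\zeta_t|_{\mathcal E}^2.\tag{8}$$

**Step 3: the bias from reused points.** We claim that, for large $n$ and all $t\le T$,

$$|B_t|_{\mathcal E}\le16L\Big(\frac{R_t}{\sqrt n}+\frac bn\sum_{s<t}|D_{s,t}|_{\mathcal E}\Big).\tag{9}$$

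As in Hardt et al. (2016), we use the first time a point is drawn. Let $\sigma_i$ be the minimum of $t$ and the first step whose minibatch involves $i$. Put $\sigma_{ij}=\min\{\sigma_i,\sigma_j\}$ and

$$X_{ij}=\nabla f(w_{\sigma_{ij}};z_i,z_j)-\nabla F(w_{\sigma_{ij}}).$$

Condition on all drawn indices. The iterate $w_{\sigma_{ij}}$ then does not depend on $(z_i,z_j)$. Suppose $\{i,j\}$ and $\{k,l\}$ are disjoint and $\sigma_{ij}\le\sigma_{kl}$. Neither $X_{ij}$ nor $w_{\sigma_{kl}}$ depends on $(z_k,z_l)$, so integrating over these two points shows that $X_{ij}$ and $X_{kl}$ are orthogonal in $L^2$.

Each pair meets a fraction at most $4/n$ of all pairs. Using (5) and $\max_{r\le t}\|w_r\|\le2D_{1,t}$, we obtain

$$\mathbb E\|\overline X\|^2\le\frac{8L}n\Big(1+\mathbb E\max_{r\le t}\|w_r\|^2\Big)\le\frac{32LR_t^2}n.\tag{10}$$

For the remainder $B_t-\overline X$, put

$$\lambda_i=\frac1{n-1}\sum_{j\ne i}(\beta_{ij}+\beta_{ji}+2L),\qquad V_s=\sum_{m=1}^b(\lambda_{i_{s,m}}+\lambda_{j_{s,m}}).$$

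Since $D_{t,t}=0$,

$$\|B_t-\overline X\|\le\frac1{n(n-1)}\sum_{i\ne j}(\beta_{ij}+L)D_{\sigma_{ij},t}\le\frac1n\sum_i\lambda_iD_{\sigma_i,t}\le\frac1n\sum_{s<t}V_sD_{s,t}.$$

Given $S\in\mathcal E$, the summands of the $V_s$ are independent. They have mean at most $8L$ and lie in $[0,N]$, where $N=4(n^{1/5}+L)$. Chernoff's bound, with $e^v\le1+2v$ on $[0,1]$, shows that

$$\sum_{r\le s}V_r\le16Lbs+\sqrt n\quad\text{for all }s\le T,$$

except with conditional probability at most $ne^{-\sqrt n/N}$. Outside this exceptional event, summation by parts applies, because $D_{s,t}$ is nonnegative and nonincreasing in $s$. It gives

$$\|B_t-\overline X\|\le\frac{16Lb}n\sum_{s<t}D_{s,t}+\frac{D_{1,t}}{\sqrt n}.$$

On all of $\mathcal E$ we have $W\le e^{n^{1/5}\tau}$ and $\|B_t-\overline X\|\le NW$. The exceptional event therefore contributes at most

$$nN^2\exp\big(2n^{1/5}\tau-\sqrt n/N\big)\le1/n$$

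to $|B_t-\overline X|_{\mathcal E}^2$ for large $n$. Combining these estimates with (10) proves (9).

**Step 4: induction.** Put $q_t=t_0/(t+t_0)$ and $\delta_t^2=q_t^p+q_t/b$. For $r\ge s$ we have $\delta_r\le\delta_s\sqrt{q_r/q_s}$. Comparison with integrals and Bernoulli's inequality give

$$\sum_{r\ge s}\eta_r\delta_r\le3\eta_0\delta_s,\qquad\sum_{r\ge s}\frac{\eta_r^2}b\le\frac{2\eta_0^2}{t_0}\delta_s^2,\tag{11}$$

$$\sum_{s\le T}\delta_s\le t_0+2\sqrt{t_0T/b},\qquad\delta_{t+1}^2\ge\Big(1-\frac p{t+t_0}\Big)\delta_t^2.\tag{12}$$

Define the following constants, none of which depends on $t_0$:

$$A_1^2=2^pL/\mu+\eta_0,\qquad A_2=3\eta_0(\sqrt{2L}A_1+1)+1,\qquad R=1+2A_2.$$

Enlarge $t_0$ so that $t_0\ge64L\eta_0^2R^2$ and $t_0\ge2L^2R^2\eta_0$.

The induction hypothesis at time $t$ is

$$e_r\le A_1\delta_r\quad(r\le t),\qquad|B_r|_{\mathcal E}\le\delta_r\ \text{ and }\ R_r\le R\quad(r<t).$$

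It holds at $t=1$, since $e_1^2\le\|\nabla F(0)\|^2/(2\mu)\le L/\mu$ and $\delta_1^2\ge2^{-p}$.

Assume it holds at some $t\le T$. By (6), (7) and (11), for $s\le t$,

$$|D_{s,t}|_{\mathcal E}\le\Big(3\eta_0(\sqrt{2L}A_1+1)+8\eta_0R\sqrt{L/t_0}\Big)\delta_s\le A_2\delta_s .$$

In particular, $R_t\le R$. By (9), (12), $b\le\sqrt n$ and $bT\le n$,

$$|B_t|_{\mathcal E}\le16L(R+3A_2t_0)/\sqrt n .$$

On the other hand, $\delta_t^2\ge1/(2bT)\ge1/(2cn)$. Choosing the constant $c$ of the theorem small gives $|B_t|_{\mathcal E}\le\delta_t$.

Since $\eta_t/b\le\eta_0\delta_t^2/t_0$, the last term of (8) is at most $\eta_t\delta_t^2/2$. Therefore

$$e_{t+1}^2\le\Big(1-\frac{p+1}{t+t_0}\Big)A_1^2\delta_t^2+\frac{\eta_0\delta_t^2}{t+t_0}\le\Big(1-\frac p{t+t_0}\Big)A_1^2\delta_t^2\le A_1^2\delta_{t+1}^2 .$$

This closes the induction.

Finally, $F(w)-F^*\le\|\nabla F(w)\|^2/(2\mu)\le C(1+\|w\|^2)$. By (5), the event $\mathcal E^c$ adds at most $C/n\le C/(bT)$ to the expected excess risk. This proves (2). $\square$

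### B.5 Proof of Theorem 4.5

It suffices to bound $\mathbb E(w_{T+1}-1)^2$ from below. Here $\nabla F_S(w)=\overline a\,(w-w(S))$, where $w(S)=1+\overline{u\nu}/\overline a$. Define

$$P_t=\prod_{s>t}(1-\overline a\eta_s),\qquad\gamma_t=\overline a\eta_tP_t=P_t-P_{t-1},\qquad\Sigma=\sum_t\gamma_t=1-P_0 .$$

These depend only on the features. With $\zeta_t$ the minibatch gradient minus $\nabla F_S(w_t)$, unrolling the update gives

$$w_{T+1}=\Sigma\,w(S)-\overline a^{\,-1}\sum_t\gamma_t\zeta_t .$$

The $\zeta_t$ are martingale differences given $S$, so

$$\mathbb E[(w_{T+1}-1)^2\mid S]=(\Sigma\,w(S)-1)^2+\overline a^{\,-2}\sum_t\gamma_t^2\,\mathbb E[\zeta_t^2\mid S].\tag{13}$$

**The term $1/n$.** Put $u_i=\frac1{n-1}\sum_{j\ne i}u_{ij}$, so that $\overline{u\nu}=\frac1n\sum_iy_iu_i$. Given the features, $w(S)$ has mean 1 and variance

$$V=\frac{\sum_iu_i^2}{n^2\overline a^{\,2}}\ge\frac{\overline u^{\,2}}{n\,\overline a^{\,2}} .$$

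The first term of (13) thus has conditional mean $(\Sigma-1)^2+\Sigma^2V\ge V/(1+V)$. By the law of large numbers for U-statistics, $\overline u/\overline a$ converges in probability to a positive constant. This gives the lower bound $c/n$.

**The term $1/(bT_2)$.** Take $A,c$ from Theorem 4.2(b) with $M=1$. If $b>cn$, the term $1/n$ already suffices. If $b\le cn$ and $\Lambda\ge A\sqrt{nb}$, that theorem shows that the excess risk exceeds 1. We may therefore assume $\Lambda<A\sqrt{nb}$.

Put $k_0=\lceil C_1T_2\rceil$. For a large constant $C_1$,

$$\sum_{l>k_0}\min\{\eta_{(l)},1\}\le\frac{A\sqrt{nb}\,k_0^{1-\theta}}{\theta-1}\le\frac{AC_1^{1-\theta}}{\theta-1}\le\frac1{16\alpha}.\tag{14}$$

The right side is less than one, so the same bound holds for $\sum_{l>k_0}\eta_{(l)}$.

The gradient of one pair is $a(w-1)-u\nu$. In the population, $a$ and $u\nu$ are uncorrelated, $\operatorname{Var}(a)>0$, and $\operatorname{Var}(u\nu)=\alpha/2\ge1$. Their empirical covariance matrix converges in probability to the population one. Hence, for large $n$, the following hold together with probability at least $1/2$:

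$$\overline a\le2\alpha,\qquad0\le w(S)\le2,\qquad\min_w\operatorname{Var}_{(i,j)}\nabla f(w;z_i,z_j)\ge\tfrac12 .$$

For such a sample, the right side of (13) is at least

$$(\Sigma\,w(S)-1)^2+\frac1{8\alpha^2b}\sum_t\gamma_t^2 .$$

There are three cases.

1. If $\Sigma\le1/4$, the first term is at least $1/4$.
2. If some $|\gamma_t|>1$, then $\sum_t\gamma_t^2\ge1$.
3. Otherwise, $\Sigma>1/4$ and all $|\gamma_t|\le1$. We have $P_T=1$, $P_{t-1}=P_t-\gamma_t$ and $P_t\gamma_t\ge0$. Backward induction gives $|P_t|\le1$, so $|\gamma_t|\le2\alpha\eta_t$. By (14), the steps outside the $k_0$ largest contribute at most $1/8$ to $\Sigma$. The $k_0$ largest contribute at least $1/8$, and Cauchy–Schwarz gives $\sum_t\gamma_t^2\ge1/(64k_0)$.

In every case, (13) is at least a constant times $1/(bk_0)$. Since $k_0\le(C_1+1)T_2$, the proof is complete. $\square$

### B.6 Proof of Proposition 4.7

**(a)** Take $A$ large and put $X=A\sqrt n\,T/\eta_1$. The lower bound on $T$ ensures $X\le T^\theta$, so $\mathbb P(O_X)\ge e^{-7T}$.

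On $O_X$, at least $(n-1)/2$ unordered pairs have $a\ge X$. Since $T\le(n-1)/4$, each draw selects such a pair with conditional probability at least $1/(2n)$. When it does, $|1-\eta_ta|\ge A\sqrt n/2$. Relation (3) remains valid for this sampling rule, and

$$\mathbb EQ^2\ge e^{-7T}(2n)^{-T}(A^2n/4)^T\ge e^T .$$

**(b)** Each minibatch consists of independent pairs that are also independent of the past. Its gradient minus $\nabla F(w_t)$ is therefore a martingale difference. Inequalities (6)–(8) hold with $B_t=0$ and $\mathcal E$ the whole probability space. Step 4 of Section B.4 then applies with no further restriction on $T$.

**(c)** Let $\overline Y=\frac1n\sum_iY(z_i)$, which is the pair average of the function $(z,z')\mapsto Y(z)$. Then

$$\overline{\beta^2}\le\frac1{n(n-1)}\sum_{i\ne j}Y(z_i)Y(z_j)\le\overline Y^{\,2}.$$

The last product in (4) is thus at most $\prod_t(1+\eta_t\overline Y)^2$. Lemma A.1(b) now controls both products whenever $\Lambda\le cn$. Hence (5) holds for $T\le c\min\{n/b,T_1\}$, and the rest of Section B.4 is unchanged. $\square$
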